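# Short Proofs of the Optimal Regret Bounds for Parametric Markdown Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

In markdown pricing, a seller learns an unknown demand function over $T$ rounds and may never raise the price. Jia, Li and Ravi [5] showed that the optimal regret is governed by the *markdown dimension* $d$ of the demand family: it is $\Theta(\log^2 T)$ for $d=0$ and $\tilde\Theta(T^{d/(d+1)})$ for $1\le d<\infty$. We derive this classification, including its refinements for flat revenue peaks, from two elementary lemmas. One traps the price near the optimum and gives all the upper bounds. The other applies the Cauchy–Schwarz inequality and gives all the lower bounds.

## 1 Introduction

A seller who can only lower prices faces two unequal mistakes. A price that is too high can be corrected later, while a price that is too low costs revenue until the end of the season. Jia, Li and Ravi [5] determined the cost of this asymmetry for parametric demand. Their main result consists of two upper bounds and two matching lower bounds, each with its own proof.

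Their upper bounds follow the position of the price relative to a sequence of confidence intervals. For $d=0$, they show that the intervals are nested. For $d\ge1$, they sort the phases into three types, trace the history of these types, and solve a linear program for the phase lengths. This suggests a first question.

> Q1) Can one argument, without cases, give the upper bounds in every finite dimension?

Their lower bounds encode a policy as a decision tree, prune the tree into a classifier, and apply a sample-size bound from sequential testing [9]. This raises a second question.

> Q2) Can both lower bounds be obtained directly from a single inequality?

We answer both questions affirmatively.

### 1.1 Our Contributions

Theorems 1–4 below correspond to Theorems 1–4 of [5]. No result of [5] is used in their proofs.

1. **One Argument for the Upper Bounds.** A cautious policy lowers its price only by moving to an upper confidence bound or by taking a small exploration step. When the bounds are valid, only the steps can carry it below the optimum, and their total length is fixed in advance (Lemma 2). This settles Q1.

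2. **One Inequality for the Lower Bounds.** If crossing a price threshold is costly under one demand function, then a good policy is slow to cross it under every similar one (Lemma 3). Two substitutions into this inequality settle Q2.

3. **Tightness for Flat Peaks.** The same inequality shows that the exponent $2d/(2d+s)$ is optimal for every $d\ge1$ and every even sensitivity $s$. The finite-dimensional lower bounds in [5] treat $s=2$.

| Bound for $s=2$ | Proof in the supplement of [5] | Proof here |
|---|---|---|
| $O(\log^2T)$ | Nested confidence intervals | Lemma 2 |
| $\tilde O(T^{d/(d+1)})$ | Three phase types, linear program | Lemma 2 |
| $\Omega(\log^2T)$ | Decision trees, sequential testing | Lemma 3 |
| $\Omega(T^{d/(d+1)})$ | The same, plus a policy reduction from [4] | Lemma 3 |

Table 1: The four bounds and their proofs.

### 1.2 Related Work

Without the markdown constraint, Broder and Rusmevichientong [1] obtained regret $\Theta(\sqrt T)$ for general parametric demand and $\Theta(\log T)$ for well-separated families. With the constraint, Chen [3] and Jia, Li and Ravi [4] obtained $\tilde\Theta(T^{3/4})$ for unimodal Lipschitz revenue. Salem, Gupta and Kamble [7] studied monotone decisions in convex optimization.

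The closest work is [5] and its extended version [6], where the dimension is called the *crossing number*. Our policy is a streamlined form of their Cautious Myopic (CM) and Iterative Cautious Myopic (ICM) policies. The ideas behind our hard instances are also theirs: perturbations of size $\sqrt{(\log T)/t}$ for $d=0$, and two curves with contact of order $d$ at the top price for $d\ge1$. Our contribution is the analysis. We do not treat the separate results of [5] on infinite-dimensional unimodal families.

Restricting attention to the data seen before a threshold is crossed appears in Chen's lower bound [3]. Changing measure by Cauchy–Schwarz is classical. It underlies, for example, the constrained risk inequality of Brown and Low [2].

## 2 Model and Assumptions

We use the model of [5]. In round $t=1,\dots,T$, the seller chooses a price $p_t\in[0,1]$ based on past observations. She then observes a fresh random demand, whose law depends only on $p_t$ and has mean $D(p_t)$. The function $D$ is an unknown member of a known family $\mathcal F$. A *markdown policy* always satisfies $p_1\ge\dots\ge p_T$.

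Let $R(p)=pD(p)$, and let $p^*$ be its smallest maximizer. We call $R(p^*)-R(p)$ the *loss* at price $p$.

**Definition 1** (Regret). $\mathrm{Reg}(\pi,D)$ is the expected total loss of policy $\pi$ over the $T$ rounds, and $\mathrm{Reg}(\pi,\mathcal F)=\sup_{D\in\mathcal F}\mathrm{Reg}(\pi,D)$.

Throughout, $T$ is sufficiently large and logarithms are natural. Constants may depend on the family and the noise bound, but not on $T$.

### 2.1 Basic Assumptions

**Assumption 1** (First Order Optimality). Every revenue function satisfies $R'(p^*)=0$.

**Assumption 2** (Subgaussian Noise). For some constant $C_{sg}$, every random demand $X$ satisfies $\mathbb E[e^{X^2/C_{sg}^2}]\le2$.

By Hoeffding's inequality [8, Theorem 2.6.2 and Lemma 2.6.8], there is a constant $c=c(C_{sg})$ such that the average $\bar D$ of $n$ independent demands at price $p$ satisfies

$$\mathbb P\Big(|\bar D-D(p)|>c\sqrt{(\log T)/n}\Big)\le 2T^{-2}.\tag{1}$$

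### 2.2 Markdown Dimension

**Definition 2** (Robust Parametrization). A one-to-one parametrization $\mathcal F=\{D_\theta:\theta\in\Theta\}$ is *$d$-robust* if the following hold.

1. $\Theta$ is a compact Euclidean set, $D_\theta(p)$ is twice continuously differentiable in $(p,\theta)$, and $\theta\mapsto p^*(\theta)$ is $C^*$-Lipschitz.
2. There are constants $C_1,C_2>0$ such that, for all $\theta,\theta'$ and all prices $q_0,\dots,q_d$ with minimum gap $h\in(0,C_1]$,
$$\varepsilon:=\max_k|D_\theta(q_k)-D_{\theta'}(q_k)|\le C_1\quad\Longrightarrow\quad\|\theta-\theta'\|_\infty\le C_2\,\varepsilon h^{-d}.$$

For $d=0$ there is no gap condition, and $h^{-d}=1$. The number of coordinates of $\theta$ plays no role below.

**Definition 3** (Markdown Dimension). A family is *$d$-identifiable* if no two members agree at $d+1$ distinct prices. Its *markdown dimension* is the least $d$ for which it is $d$-identifiable and has a $d$-robust parametrization.

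### 2.3 Sensitivity

**Definition 4** (Sensitivity). Let $s\ge2$ be an integer. A family parametrized as in Definition 2(1) is *$s$-sensitive* if its revenue functions are $C^{s+1}$, their derivatives up to order $s$ are uniformly bounded, $R'(p^*)=\dots=R^{(s-1)}(p^*)=0$, and $R^{(s)}(p^*)$ is at most a fixed negative constant.

The upper bounds use these definitions only through the following two facts.

**Lemma 1.** Let $\mathcal F$ be $d$-dimensional and $s$-sensitive. There are constants $K,L>0$ and $h_0\in(0,1]$ with these properties.

(a) If $D_\theta$ and $D_{\theta'}$ differ by at most $\varepsilon$ at $d+1$ prices with minimum gap $h\in(0,h_0]$, then $|p^*(\theta)-p^*(\theta')|\le K\varepsilon h^{-d}$.

(b) The loss at price $p$ is at most $L|p-p^*|^s$.

For $s=2$, the sensitivity hypothesis may be dropped, both here and in the upper bounds.

## 3 Zero-Dimensional Family

We state the policy for general $d$, since it also serves in Section 4. Each phase samples $d+1$ prices. The policy then moves to the largest optimal price consistent with the samples, unless that would be an increase. For $d=0$, a phase uses a single price and the spacing $h$ is irrelevant.

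---

**Algorithm 1** Cautious Policy (CP)

Input: spacing $h$ and block lengths $T_1,\dots,T_m$. The policy halts when the horizon ends.

1. Set $b_1=U_0=1$ and $H=mdh$.
2. For each phase $j=1,\dots,m$:
   - For $k=0,\dots,d$, charge $b_j-kh$ for a *block* of $T_j$ rounds. Let $\bar D_{j,k}$ be the average demand in the block.
   - Let $\Theta_j=\{\theta\in\Theta:\ |D_\theta(b_j-kh)-\bar D_{j,k}|\le c\sqrt{(\log T)/T_j}\text{ for all }k\}$.
   - Set $U_j=\max\big(\{H\}\cup\{p^*(\theta):\theta\in\Theta_j\}\big)$.
   - Set $b_{j+1}=\min\{b_j-dh,\ U_j\}$.
3. In phase $m+1$, charge $b_{m+1}$ until the end.

---

The floor $H$ in $U_j$ keeps the prices nonnegative. On a price range $[p_{\min},1]$, use the floor $p_{\min}+H$ instead. The proofs are unchanged.

**Theorem 1** (Upper Bound, $d=0$). Let $\mathcal F$ be $0$-dimensional and $s$-sensitive. With $T_j=\lceil9^j\log T\rceil$ and $m=\lceil\log T\rceil$,

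$$\mathrm{Reg}(\mathrm{CP},\mathcal F)=\begin{cases}O(\log^2T),&s=2,\\ O(\log T),&s>2.\end{cases}$$

The second logarithm cannot be avoided when $s=2$.

**Theorem 2** (Lower Bound, $d=0$). There is a $0$-dimensional, $2$-sensitive family of linear demand functions on which every markdown policy has regret $\Omega(\log^2T)$.

## 4 Finite-Dimensional Family

For $d\ge1$, the spacing controls a trade-off. Learning takes about $h^{-2d}$ rounds, while overshooting by $h$ costs about $h^sT$. These balance at $h=T^{-1/(2d+s)}$.

To state the bound for a prescribed number of phases, put $\sigma=s/2$ and $S_j=1+\sigma+\dots+\sigma^{j-1}$, with $S_0=0$.

**Theorem 3** (Upper Bound, $d\ge1$). Let $\mathcal F$ be $d$-dimensional and $s$-sensitive.

(a) For suitable inputs, $\mathrm{Reg}(\mathrm{CP},\mathcal F)=O(T^{2d/(2d+s)}\log^sT)$. For $s=2$, this is $O(T^{d/(d+1)}\log^2T)$.

(b) For every $1\le m\le(\log T)^{O(1)}$, there are $h$ and $T_1<\dots<T_m$ such that

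$$\mathrm{Reg}(\mathrm{CP},\mathcal F)=\tilde O\big(T^{\rho(m,s,d)}\big),\qquad\rho(m,s,d)=\frac{1+dS_m}{\sigma^m+(d+1)S_m}.$$

**Remark 1.** The proofs of Theorems 1 and 3 also apply to the original CM and ICM policies. See Appendix B.4.

**Theorem 4** (Lower Bound, $d\ge1$). For every $d\ge1$, there is a $d$-dimensional, $2$-sensitive family of decreasing polynomials of degree at most $d$ on which every markdown policy has regret $\Omega(T^{d/(d+1)})$.

The family has just two members, so the bound also holds for every family containing them. A change of instance extends it to flatter peaks.

**Proposition 1.** For every $d\ge1$ and even $s\ge4$, there is a $d$-dimensional, $s$-sensitive family on which every markdown policy has regret $\Omega(T^{2d/(2d+s)})$.

## A Omitted Proof in Section 2

**Proof of Lemma 1.** (a) Take $h_0=\min\{1,C_1\}$ and $K=\max\{C^*C_2,1/C_1\}$. If $\varepsilon\le C_1$, apply Definition 2. Otherwise $K\varepsilon h^{-d}\ge1$, and the claim is trivial.

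(b) Expand $R$ at $p^*$ by Taylor's theorem. The terms of orders $1,\dots,s-1$ vanish, and $R^{(s)}$ is uniformly bounded. For $s=2$, these facts already follow from Assumption 1 and Definition 2(1). $\square$

## B Proofs of Upper Bounds

### B.1 Preliminaries

**Lemma 2** (Price Sandwich). For $0\le j\le m$, every price $p$ charged in phase $j+1$ satisfies

$$\min_{0\le i\le j}U_i-H\ \le\ p\ \le\ U_j.$$

*Proof.* We have $p\le b_{j+1}\le U_j$. The price starts at $U_0$, and it changes only by moving to some $U_i$ or by stepping down by $h$. There are at most $md$ such steps in the entire run, of total length at most $H$. $\square$

The prices never increase, by construction. If $H\le1$, then every $U_i$ is at least $H$, so Lemma 2 shows that they stay in $[0,1]$.

**Proposition 2.** Let $\mathcal F$ be $d$-dimensional and $s$-sensitive. Suppose $0<h\le h_0$ and $H\le1$, and put $N=h^{-2d}\log T$. Let $1=a_0\le a_1\le\dots\le a_{m+1}$ satisfy $Na_{m+1}\ge T$. With $T_j=\lceil Na_j\rceil$,

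$$\mathrm{Reg}(\mathrm{CP},\mathcal F)=O\Big(TH^s+N\sum_{j=0}^m a_{j+1}\,a_j^{-s/2}\Big).$$

*Proof.* Call a run *clean* if, in every completed block, the average demand is within $\varepsilon_j=c\sqrt{(\log T)/T_j}$ of its mean, where $j$ is the block's phase. There are at most $T$ such blocks, and the price of each is determined before it starts. By (1), a run fails to be clean with probability at most $2/T$. These runs contribute at most $2L$ to the regret.

In a clean run, $\Theta_j$ contains the true parameter. The demand function of every other member is within $2\varepsilon_j$ of the true one at the prices of phase $j$. Since $\varepsilon_jh^{-d}\le c\,a_j^{-1/2}$, Lemma 1(a) gives

$$p^*\le U_j\le p^*+\max\{H,\ Ca_j^{-1/2}\},\qquad C=\max\{1,2Kc\}.\tag{2}$$

This also holds for $j=0$. By Lemma 2, every price in phase $j+1$ is within $\max\{H,Ca_j^{-1/2}\}$ of $p^*$. By Lemma 1(b), its loss is at most $L(H^s+C^sa_j^{-s/2})$.

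The first term sums to at most $LTH^s$ over the horizon. For the second term, phase $j+1$ lasts at most $2(d+1)Na_{j+1}$ rounds. Summing over $j$ completes the proof. $\square$

### B.2 Zero-Dimensional Family

**Proof of Theorem 1.** Take $a_j=9^j$ and $m=\lceil\log T\rceil$. Then $a_{m+1}\ge T$, and

$$\sum_{j=0}^m a_{j+1}a_j^{-s/2}=9\sum_{j=0}^m3^{(2-s)j}=\begin{cases}O(\log T),&s=2,\\O(1),&s>2.\end{cases}\tag{3}$$

Apply Proposition 2, in which now $H=0$ and $N=\log T$. $\square$

### B.3 Finite-Dimensional Family

**Proof of Theorem 3.** (a) Keep the same $a_j$ and $m$, and take $h=T^{-1/(2d+s)}$. Then $h,H\to0$, and

$$N=T^{2d/(2d+s)}\log T,\qquad TH^s=(md)^s\,T^{2d/(2d+s)}.$$

Apply Proposition 2 and (3).

(b) Note that $S_{j+1}=1+\sigma S_j$. Put

$$Z=dS_m+S_{m+1},\qquad\tau=T^{1/Z},\qquad h=\tau^{-S_m/2},\qquad a_j=(j+1)\tau^{S_j}.$$

Then $\rho=\rho(m,s,d)=(1+dS_m)/Z$ and $N=\tau^{dS_m}\log T$, so $Na_{m+1}\ge\tau^Z=T$. Since $Z\le(d+1+\sigma)S_m$, we have $h\le T^{-1/(2d+2+s)}$, and so $h,H\to0$. The $T_j$ increase strictly, because $N(a_{j+1}-a_j)\ge1$. Finally,

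$$Na_{j+1}a_j^{-\sigma}\le2N\tau=2T^\rho\log T,\qquad Th^s=\tau^{Z-\sigma S_m}=T^\rho.$$

Proposition 2 gives regret $O\big((m^s+m\log T)\,T^\rho\big)$. $\square$

### B.4 The Original Policies

The CM and ICM policies of [5] replace $\Theta_j$ by a ball of radius proportional to $\varepsilon_jh^{-d}$ around an estimate $\hat\theta$. The block averages need not match any member of $\mathcal F$ exactly, so we take $\hat\theta$ to be a best fit in the maximum norm. We also take the constant in the radius large enough, and keep the floor $H$ so that all prices are feasible.

In a clean run, $D_{\hat\theta}$ is within $2\varepsilon_j$ of the true demand at the sampled prices. Robustness and the boundedness of $\Theta$ then put the true parameter in the ball. Since $p^*(\cdot)$ is Lipschitz, (2) holds with another constant $C$.

ICM also freezes the price once it is below every optimal price in the ball. In a clean run, the frozen price lies in $[p^*-H,p^*]$ by Lemma 2, so the term $TH^s$ covers all later loss. Thus Proposition 2, and with it Theorems 1 and 3, holds for these policies too.

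## C Proofs of Lower Bounds

### C.1 Preliminaries

All demands in this appendix are Bernoulli, so Assumption 2 holds. Fix a markdown policy $\pi$, possibly randomized. Write $\mathbb P_D$ for the law of its run under $D$.

**Lemma 3** (Waiting Inequality). Let $D,D':[0,1]\to[\kappa,\frac12]$ be two demand functions, where $\kappa>0$. Suppose that $|D-D'|\le\delta$ on $[q,1]$, and that under $D'$ every price below $q$ has loss at least $g>0$. Then for every round $t\le T/2$,

$$\mathbb P_D(p_t<q)^2\ \le\ e^{2\delta^2t/\kappa}\cdot\frac{2\,\mathrm{Reg}(\pi,D')}{gT}.$$

*Proof.* By monotonicity, $A=\{p_t<q\}$ is the event that the price first drops below $q$ by round $t$. Until that drop, only prices in $[q,1]$ are sampled. Hence redefining $D$ to equal $D'$ on $[0,q)$ leaves $\mathbb P_D(A)$ unchanged, and we may assume that $|D-D'|\le\delta$ everywhere.

Let $\Lambda$ be the likelihood ratio of $\mathbb P_D$ to $\mathbb P_{D'}$ over the first $t$ rounds. It is a product with one factor per round. If $u$ and $v$ are the values of $D$ and $D'$ at that round's price, the factor's second moment under $\mathbb P_{D'}$, given the past, is

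$$\frac{u^2}{v}+\frac{(1-u)^2}{1-v}=1+\frac{(u-v)^2}{v(1-v)}\le e^{2\delta^2/\kappa}.$$

By Cauchy–Schwarz,

$$\mathbb P_D(A)^2=\mathbb E_{D'}[\Lambda\mathbf 1_A]^2\le e^{2\delta^2t/\kappa}\,\mathbb P_{D'}(A).$$

On $A$, the price stays below $q$ for at least $T/2$ rounds. Therefore $\mathrm{Reg}(\pi,D')\ge\mathbb P_{D'}(A)\,gT/2$. $\square$

### C.2 Zero-Dimensional Family

**Proof of Theorem 2.** Let $D_\theta(p)=(2\theta-p)/4$ for $\theta\in[\frac34,1]$. These functions take values in $[\frac18,\frac12]$. We have $p^*(\theta)=\theta$, and the loss at $p$ is $(p-\theta)^2/4$. Also $|D_\theta-D_{\theta'}|=|\theta-\theta'|/2$ at every price. So the family is $2$-sensitive and $0$-dimensional.

We may assume that $\mathrm{Reg}(\pi,\mathcal F)\le\log^2T$. Fix a round $t\in[\log T,\sqrt T]$, and let $\delta=\sqrt{(\log T)/(64t)}\le\frac18$. Apply Lemma 3 with

$$D=D_{3/4},\qquad D'=D_{3/4+2\delta},\qquad q=\tfrac34+\delta,\qquad g=\frac{\delta^2}4,\qquad\kappa=\tfrac18.$$

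For large $T$, this gives

$$\mathbb P_D(p_t<q)^2\le T^{1/4}\cdot\frac{512\,t\log T}{T}\le\frac{512\log T}{T^{1/4}}\le\frac14.$$

So under $D_{3/4}$, round $t$ has loss at least $\delta^2/4$ with probability at least $\frac12$. Summing over $t$,

$$\mathrm{Reg}(\pi,D_{3/4})\ge\sum_{\log T\le t\le\sqrt T}\frac{\log T}{512\,t}=\Omega(\log^2T).\qquad\square$$

### C.3 Finite-Dimensional Family

**Proof of Theorem 4.** Write $x=1-p$ and $\kappa=4^{-d}/2$. For $\theta\in\{0,1\}$, let

$$D_\theta=\kappa\big(1+x+\theta(2x)^d\big),\qquad\text{so that}\qquad R_\theta=\kappa\big(1-x^2+\theta(1-x)(2x)^d\big).$$

Both demand functions decrease in $p$ and take values in $[\kappa,\frac12]$. Under $D_0$, the loss is $\kappa x^2$. Under $D_1$, the revenue is $5\kappa/4$ at $x=\frac12$ and at most $9\kappa/8$ for $x\le\frac1{16}$. So the latter prices have loss at least $\kappa/8$.

*Regret.* Let $h=T^{-1/(2d+2)}$ and $B=T^{d/(d+1)}=h^{-2d}=h^2T$. Apply Lemma 3 with

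$$D=D_1,\qquad D'=D_0,\qquad q=1-h,\qquad\delta=\kappa(2h)^d,\qquad g=\kappa h^2,\qquad t=\lfloor B\rfloor.$$

Since $2\delta^2t/\kappa\le1$, we obtain

$$\mathbb P_{D_1}(p_t<1-h)^2\le\frac{2e\,\mathrm{Reg}(\pi,D_0)}{\kappa B}.$$

Either $\mathrm{Reg}(\pi,D_0)\ge\kappa B/(8e)$, or this probability is at most $\frac12$. In the second case, with probability at least $\frac12$ the first $t$ prices all have $x\le h\le\frac1{16}$, so $\mathrm{Reg}(\pi,D_1)\ge\kappa t/16$. In both cases the regret is $\Omega(B)$.

*Dimension.* Definition 2(1) is immediate. Among $d+1$ prices with minimum gap $\eta>0$, one has $x\ge\eta$, and there $D_1-D_0\ge\kappa\eta^d$. So the family is $d$-identifiable and $d$-robust.

It is not $0$-identifiable, since the two functions agree at $x=0$. For $1\le k<d$, they differ by $O(\eta^d)$ at $x=0,\eta,\dots,k\eta$. Any $k$-robust parametrization would therefore put their distinct parameters within $O(\eta^{d-k})$ of each other for all small $\eta$, which is impossible. Hence the dimension is exactly $d$.

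*Sensitivity.* The claim is clear for $R_0$. The maximum of $R_1$ is interior, so it is a positive root of odd multiplicity of $dR_1/dx$. This nonzero polynomial has at most three monomials. By Descartes' rule of signs, it has at most two positive roots, counted with multiplicity. The root is therefore simple, and the family is $2$-sensitive. $\square$

**Proof of Proposition 1.** Let $\kappa=1/(2s+24)$. Choose a smooth function $\chi(x)\in[0,1]$ that equals $1$ near $x=\frac12$ and vanishes outside $(\frac14,\frac34)$. Define

$$R_0=\kappa(1-x^s),\qquad R_1=(1-\chi)\big(R_0+\kappa(1-x)x^d\big)+\chi\,\kappa\big(3-(x-\tfrac12)^s\big).$$

The demand functions $D_\theta=R_\theta/(1-x)$ extend smoothly to $x=1$ and take values in $[\kappa,\frac12]$. The unique maxima of $R_0$ and $R_1$ are at $x=0$ and $x=\frac12$, and the formulas show that the family is $s$-sensitive.

We have $D_1-D_0\ge\kappa x^d$, with equality for $x\le\frac14$. So the dimension is $d$, as before. Under $D_1$, every price with $x\le\frac14$ has loss at least $\kappa$.

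The regret argument for Theorem 4 now applies with $h=T^{-1/(2d+s)}$, $\delta=\kappa h^d$, $g=\kappa h^s$ and $B=h^{-2d}=h^sT$. It gives regret $\Omega(B)=\Omega(T^{2d/(2d+s)})$. $\square$
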